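# Maximum bias of location estimates based on adaptively chosen projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** At the normal model, the projection estimate of multivariate location has a maximum bias that does not grow with the dimension $p$, but its definition involves every direction. We study estimating functionals that examine only $N\ge p$ univariate projected distributions, in $r$ stages, each stage being chosen in the light of the earlier ones. For the normal model with known covariance and a contamination fraction $\varepsilon\le 1/4$, every such functional has maximum bias at least $\varepsilon p^{1/(2r)}/(C\log N)^{7r}$. Conversely, given $\varepsilon$, we construct one with $O(p^9)$ directions and maximum bias at most $C\varepsilon p^{1/(2r)}$. Thus, with polynomially many directions, no fixed number of stages gives a dimension-free bias. About $\log p$ stages are sufficient, and order $(\log p/\log\log p)^{1/2}$ stages are necessary.

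*Key words and phrases.* Projection estimates, maximum bias, adaptivity, lower bounds, multivariate location.

## 1. Introduction

Some of the most bias-robust estimates of multivariate location depend on a distribution $F$ on $\mathbb R^p$ only through the laws $F^{(a)}$ of the projections $a'X$, taken one at a time. The main example is the projection estimate of Tyler (1994). Its median-based version, the MP estimate, is

$$
T_{\rm MP}(F)=\arg\min_{\zeta}\ \sup_{\|a\|=1}\frac{|a'\zeta-\operatorname{med}(F^{(a)})|}{\operatorname{MAD}(F^{(a)})}. \tag{1}
$$

Adrover and Yohai (2002) found its maximum bias at elliptical models. At the normal model this bias is free of $p$. For small $\varepsilon$ it is about twice the lower bound $d_1(\varepsilon)=\Phi^{-1}(1/(2(1-\varepsilon)))$, which they derived from He and Simpson (1993). Zuo, Cui and Young (2004) extended the analysis. Chen and Tyler (2002) and Chen, Gao and Ren (2018) obtained related results for Tukey's median.

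The supremum in (1) is usually approximated over finitely many directions. A net of $e^{O(p)}$ directions preserves a bias of order $\varepsilon$ [see Diakonikolas and Kane (2019)]. Smaller sets are drawn at random [Dyckerhoff (2004), Cuesta-Albertos and Nieto-Reyes (2008)] or refined in successive rounds [Dyckerhoff, Mozharovskyi and Nagy (2021)]. Nagy, Dyckerhoff and Mozharovskyi (2020) studied the accuracy of random directions. Briend, Lugosi and Oliveira (2023) showed that exponentially many are needed to approximate intermediate values of Tukey's depth. These results concern one way of choosing projections and one way of using them. They leave open whether a better choice, a better summary than median and MAD, or a few rounds of refinement could recover the dimension-free bias.

This paper gives a limit on all such improvements. We let the estimate see the entire law of each chosen projection, process these laws in any way, and choose its $N$ directions in $r$ stages. Let $B_r(\varepsilon,p,N)$ be the smallest maximum bias attainable in this way at the model $N(\mu,I)$. For $\varepsilon\le1/4$ and $N\ge Cp^9$ we prove

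$$
\frac{\varepsilon\, p^{1/(2r)}}{(C\log N)^{7r}}\ \le\ B_r(\varepsilon,p,N)\ \le\ C\varepsilon\,p^{1/(2r)}, \tag{2}
$$

where $C$ is an absolute constant. With a sufficiently large polynomial number of directions, one, two and three stages therefore give biases of order $\varepsilon p^{1/2}$, $\varepsilon p^{1/4}$ and $\varepsilon p^{1/6}$, up to logarithmic factors. We know of no earlier dimension-dependent bias bound that covers all estimates based on adaptively chosen projections.

The closest precedent for the lower bound is in classification. Daniely, Linial and Shalev-Shwartz (2014) bounded the performance of linear methods with a fixed feature map by reducing to polynomials of logarithmic degree. That setting is analogous to $r=1$. We also use moment matching along a hidden direction, as in Diakonikolas, Kane and Stewart (2017), and an adversary who commits one stage at a time, as in Nemirovski (1994). The new ingredients are a tensor construction that reveals one factor of the hidden direction per stage, and a correction lemma that makes nearly equal projections exactly equal.

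The upper bound draws on algorithms that have access to the observations themselves. Gaussian weights were used by Lai, Rao and Vempala (2016). Outlier scores built from exponentials or powers of a covariance matrix were used by Dong, Hopkins and Li (2019) and Diakonikolas et al. (2022). Here the power increases by one at each stage, which produces the exponent in (2).

Section 2 defines multistage estimates and states the lower bound. Section 3 constructs the estimate for the upper bound. Section 4 draws the consequences for the number of stages. Proofs are collected in the Appendix.

## 2. A lower bound for multistage estimates

Throughout, $p\ge2$, and $C,c$ denote positive absolute constants that may change from line to line. Let $F_\mu=N(\mu,I)$. Let $\mathcal V_\varepsilon(F_\mu)$ be the set of distributions $(1-\varepsilon)F_\mu+\varepsilon H$ with $H$ arbitrary. The maximum bias of a functional $T$ is

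$$
B(T,\varepsilon)=\sup_{\mu}\ \sup_{F\in\mathcal V_\varepsilon(F_\mu)}\|T(F)-\mu\|.
$$

For translation equivariant $T$ the first supremum may be dropped.

**Definition.** $T$ is an *$r$-stage estimate with $N$ directions* if each distribution $F$ is assigned nonempty sets

$$\mathcal A_1(F)\subset\dots\subset\mathcal A_r(F)\subset\mathbb S^{p-1},\qquad |\mathcal A_r(F)|\le N,$$

with the following properties.

1. $\mathcal A_1$ does not depend on $F$.
2. If $j<r$ and $G^{(a)}=F^{(a)}$ for all $a\in\mathcal A_j(F)$, then $\mathcal A_{j+1}(G)=\mathcal A_{j+1}(F)$.
3. If $G^{(a)}=F^{(a)}$ for all $a\in\mathcal A_r(F)$, then $T(G)=T(F)$.

No continuity, equivariance or computability is required. We write $B_r(\varepsilon,p,N)$ for the infimum of $B(T,\varepsilon)$ over these estimates.

**THEOREM 1.** *Let $N\ge p$, $r\ge1$ and $0<\varepsilon<1/2$. Every $r$-stage estimate with $N$ directions satisfies*

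$$
B(T,\varepsilon)\ge \frac{\varepsilon\,p^{1/(2r)}}{(C\log N)^{7r}}.
$$

The proof, in the Appendix, places $(\mathbb R^D)^{\otimes r}$ inside $\mathbb R^p$, with $D\approx p^{1/r}$. The center is moved along a direction $u_1\otimes\dots\otimes u_r$. At stage $j$, part of the contamination is a random multiple of

$$u_1\otimes\dots\otimes u_j\otimes g_{j+1}\otimes\dots\otimes g_r,$$

where the $g_i$ are spherical random vectors. The estimate may discover $u_1,\dots,u_j$ at this stage. However, the projections seen so far remain exactly compatible with every value of $u_{j+1}$.

**REMARK 1.** Theorem 1 covers (1), with any univariate location and dispersion functionals, when the supremum is restricted to directions found in $r$ stages. It remains valid when the covariance is unknown, since that only enlarges the model. If directions are generated with random numbers, it applies to the functional given by each realization of those numbers.

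**REMARK 2.** The restriction in the definition is that projections are examined separately. The theorem does not cover procedures that use the joint coordinates of individual observations. Examples are the Stahel–Donoho weighted mean and the choice of directions by subsampling.

## 3. An estimate with the optimal exponent

For a finite signed measure $\nu$, let $|\nu|$ be its variation measure, and put

$$
\|\nu\|_{\rm TV}=|\nu|(\mathbb R^p),\qquad \|\nu\|_{\mathcal A}=\sup_{a\in\mathcal A}\sup_t|\nu\{x:a'x\le t\}|.
$$

Let $w_A(x)=\exp(-x'Ax/2)$. The next result shows that polynomially many projections nearly determine the moments of order at most two under such a weight.

**PROPOSITION 1.** *Let $0<\beta<1$, $A\succeq I/p$, $U\succeq0$ and $\operatorname{tr}U=1$. There is a set $\mathcal D=\mathcal D(A,U)$ of at most $Cp^2\beta^{-6}$ unit vectors, containing an orthonormal basis of eigenvectors of $U$, such that*

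$$
\Big|\int (v'x)^l\,w_{A+\eta U}(x)\,d\nu\Big|\le\beta p^{l/2}\big(\|\nu\|_{\rm TV}+\Lambda\|\nu\|_{\mathcal D}\big) \tag{3}
$$

*for all finite signed measures $\nu$, unit vectors $v$, $l\in\{0,1,2\}$ and $\eta\in[0,1]$. Here $\Lambda=C\beta^{-5/2}\ge1$.*

Fix $0<\varepsilon\le1/4$. We may assume $r\le\lceil\log p\rceil$. Further stages can be left unused, since $p^{1/(2r)}\le\sqrt e$ at that value of $r$. Put

$$
\beta=\frac{10^{-5}}{pr},\qquad \tau=\frac{\varepsilon}{4\Lambda},\qquad A_0=U_1=I/p,\qquad \mathcal A_0=\emptyset .
$$

Given a distribution $G$, stage $j=1,\dots,r$ consists of three steps.

**(a)** Put $\mathcal A_j=\mathcal A_{j-1}\cup\mathcal D(A_{j-1},U_j)$. Using only the projections of $G$ on $\mathcal A_j$, select $\mu_j$ and $G_j\in\mathcal V_\varepsilon(F_{\mu_j})$ with $\|G_j-G\|_{\mathcal A_j}\le\tau$.

**(b)** The difference of two independent vectors with law $G_j$ has law

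$$(1-\varepsilon)^2N(0,2I)+\varepsilon(2-\varepsilon)H_j$$

for a distribution $H_j$. Define

$$
m_j(A)=\int w_A\,dH_j,\qquad M_j(A)=\int xx'\,w_A\,dH_j .
$$

**(c)** Let $\eta_j$ be the least $\eta\ge0$ with $\operatorname{tr}\big(U_jM_j(A_{j-1}+\eta U_j)\big)\le2$. Put

$$
A_j=A_{j-1}+\eta_jU_j,\qquad S_j=M_j(A_j)+(2-j/r)I,\qquad U_{j+1}=\frac{S_j^{\,j}}{\operatorname{tr}S_j^{\,j}} .
$$

The estimate is $T_r(G)=\mu_r$. If the selection in (a) is ever impossible, we put $T_r(G)=0$. We include the coordinate axes in $\mathcal A_1$. The estimate is then made translation equivariant by subtracting the coordinatewise median of $G$ at the start and adding it back at the end.

**THEOREM 2.** *Let $r\ge1$ and $0<\varepsilon\le1/4$. Then $T_r$ is an $r$-stage estimate with at most $Cp^9$ directions, and*

$$B(T_r,\varepsilon)\le C\varepsilon p^{1/(2r)}.$$

*More generally, $\|T_r(G)-\mu\|\le C\varepsilon p^{1/(2r)}$ whenever $\|G-F\|_{\mathbb S^{p-1}}\le c\varepsilon p^{-3}$ for some $F\in\mathcal V_\varepsilon(F_\mu)$.*

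Both results are proved in the Appendix.

**REMARK 3.** Empirical distributions converge uniformly over halfspaces. Hence, for samples from $F$, the last bound holds almost surely for all large sample sizes. Unlike the MP estimate, $T_r$ uses the covariance matrix and the value of $\varepsilon$, and it is not affine equivariant. Its purpose is to show that the exponent in Theorem 1 is correct.

## 4. The number of stages needed for a dimension-free bias

The following statements are immediate from Theorems 1 and 2.

**COROLLARY 1.** *Let $0<\varepsilon\le1/4$.*

(i) *For fixed integers $r\ge1$ and $\kappa\ge10$, we have $B_r(\varepsilon,p,p^\kappa)=\varepsilon p^{1/(2r)+o(1)}$ as $p\to\infty$, uniformly in $\varepsilon$.*

(ii) *If an $r$-stage estimate with $N\ge p$ directions has $B(T,\varepsilon)\le K\varepsilon$, where $K\ge1$, then*

$$\log p\le14r^2\log(CK\log N).$$

(iii) *A maximum bias of at most $C\varepsilon$ is attained with $\lceil\log p\rceil$ stages and $Cp^9$ directions.*

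Consider estimates whose bias is within a constant factor of that of the MP estimate. By (ii), a fixed number $r$ of stages requires $\log N$ of order at least $p^{1/(14r^2)}$. A polynomial number of directions requires order at least $(\log p/\log\log p)^{1/2}$ stages.

We have not closed the gap between this number and the $\log p$ stages in (iii). The exponents $7$ and $9$ have not been optimized, and the bounds describe growth rates rather than numerical values at moderate $p$.

## APPENDIX

We write $\hat\nu(\xi)=\int e^{i\xi'x}d\nu$, and $\nu^{(a)}$ for the image of $\nu$ under $x\mapsto a'x$.

The first lemma is a quantitative form of Wiener's localization argument [see Katznelson (2004)]. It is essential that the measure $R$ does not depend on the directions.

**LEMMA 1.** *Let $N\ge p$. There is a distribution $R$ on $\mathbb R^p$, depending only on $p$ and $N$, with the following property. Let $\mathcal A$ be a nonempty set of at most $N$ unit vectors. Let $\nu$ be a finite signed measure whose transform extends to an entire function satisfying*

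$$
|\hat\nu(\omega a+\zeta)|\le\delta e^{-\omega^2/8}\qquad(a\in\mathcal A,\ \omega\in\mathbb R,\ \zeta\in\mathbb C^p,\ \|\zeta\|_\infty\le1/p). \tag{4}
$$

*Then there is a signed measure $\nu^*$ with $|\nu^*|\le CN^9\delta R$ and $\nu^{*(a)}=\nu^{(a)}$ for all $a\in\mathcal A$.*

**PROOF.** Let $\mathcal E=\bigcup_{a\in\mathcal A}\mathbb Ra$. It suffices to find a complex measure with the stated bound whose transform equals $\hat\nu$ on $\mathcal E$. Its real part then has the required projections.

*Local construction.* Fix a smooth compactly supported function on $\mathbb R$ that equals $z$ on $[-1,1]$. It is the transform of a finite complex measure. Rescaling gives a complex measure $\gamma$ with

$$\|\gamma\|_{\rm TV}=1/(2p^2),\qquad \hat\gamma(z)=z\quad\text{for }|z|\le\rho=c/p^2.$$

Let $\gamma_k$ be its copy on the $k$th coordinate axis. Summing over multi-indices $\alpha$, put

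$$
R_1=\sum_\alpha p^{|\alpha|}\,|\gamma_1|^{*\alpha_1}*\dots*|\gamma_p|^{*\alpha_p}.
$$

Its mass is $(1-1/(2p))^{-p}\le2$.

For $\xi_0\in\mathcal E$, expand $\hat\nu(\xi_0+\zeta)=\sum_\alpha c_\alpha\zeta^\alpha$. Cauchy's inequalities and (4) give $|c_\alpha|\le\delta e^{-\|\xi_0\|^2/8}p^{|\alpha|}$. Therefore the measure

$$\nu_{\xi_0}=e^{-i\xi_0'x}\sum_\alpha c_\alpha\,\gamma_1^{*\alpha_1}*\dots*\gamma_p^{*\alpha_p}$$

satisfies

$$
|\nu_{\xi_0}|\le\delta e^{-\|\xi_0\|^2/8}R_1,\qquad \hat\nu_{\xi_0}(\xi)=\hat\nu(\xi)\quad\text{if }\|\xi-\xi_0\|\le\rho. \tag{5}
$$

*Gluing.* Let $W$ be a $2\times p$ matrix of independent standard normal variables. Call $W$ good if

$$\|W\|\le3\sqrt p\qquad\text{and}\qquad\|W\xi\|\ge\frac{\|\xi\|}{12N^2}\quad\text{for all }\xi\in\mathcal E-\mathcal E.$$

The first condition fails with probability at most $2/9$, by Markov's inequality.

The set $\mathcal E-\mathcal E$ lies in at most $N^2$ planes, and on each of them $W$ acts as a $2\times2$ Gaussian matrix. The least singular value of such a matrix is at least $2^{-1/2}$ times the smaller of the distances from one row to the span of the other. It is therefore below $t$ with probability at most $3t$. Hence $W$ is good with probability at least $1/2$.

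Put $h=\rho/(36N^2)$. The functions

$$\psi_k(y)=\prod_{i=1}^2(1-|y_i/h-k_i|)_+,\qquad k\in\mathbb Z^2,$$

sum to one on $\mathbb R^2$. The function $\psi_0$ is the characteristic function of a product $\Pi$ of Fejér distributions. Let $\Pi_W$ be the image of $\Pi$ under $W'$. Since $\psi_k$ is a translate of $\psi_0$, the function $\xi\mapsto\psi_k(W\xi)$ is the transform of a complex measure $\pi_k$ with $|\pi_k|\le\Pi_W$.

Let $W$ be good. Each set $\mathcal E_k=\{\xi\in\mathcal E:\psi_k(W\xi)>0\}$ has diameter at most $\rho$. If it is nonempty, let $\xi_k$ be its first point in a fixed countable dense subset of $\mathcal E$. This choice is measurable in $W$. By (5), the transform of

$$\nu_W=\sum_{k:\,\mathcal E_k\ne\emptyset}\pi_k*\nu_{\xi_k}$$

equals $\hat\nu$ on $\mathcal E$. Moreover $\|\xi_k\|\ge h(\|k\|_\infty-1)/(3\sqrt p)$, so

$$
\sum_k e^{-\|\xi_k\|^2/8}\le Cp/h^2\le Cp^5N^4\le CN^9 .
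$$

Thus $|\nu_W|\le CN^9\delta\,\Pi_W*R_1$. Average $\nu_W$ conditionally on $W$ being good. The result is bounded by $2CN^9\delta\,(E\Pi_W)*R_1$, where the expectation is unconditional. Take $R$ to be the normalization of $(E\Pi_W)*R_1$. □

Let $q\ge2$ be even, and let $L_k$ be the Legendre polynomials. We use the standard bounds $|L_k|\le1$ and $|L_k'|\le k(k+1)/2$ on $[-1,1]$, and $|L_k(\pm\cosh\phi)|\le e^{k\phi}$ for $\phi\ge0$. The kernel

$$K_q(x,s)=\sum_{k=0}^q(2k+1)L_k(2x-1)L_k(2s-1)$$

satisfies $\int_0^1K_q(x,s)P(s)\,ds=P(x)$ for every real $x$ and every polynomial $P$ of degree at most $q$.

Put $\lambda=1/(8q^2)$, so that $1+4\lambda\le\cosh(1/q)$. For $s\in[0,1]$,

$$
|K_q(x,s)|\le e(q+1)^2\quad(-2\lambda\le x\le1),\qquad |\partial_xK_q(x,s)|\le(q+1)^4\quad(0\le x\le1). \tag{6}
$$

For $D\ge2$, let $g=t\sqrt D\,V$, where $t$ is uniform on $[0,1]$ and $V$ is independent of $t$ and uniform on $\mathbb S^{D-1}$.

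**LEMMA 2.** *There is $\theta=c/q^4\le1$ with the following property. For every unit vector $u\in\mathbb R^D$ there is a Borel function $\varphi_u$ with $|\varphi_u|\le1/\theta$ such that*

$$E[\varphi_u(g)P(g)]=P(\lambda u)$$

*for all polynomials $P$ on $\mathbb R^D$ of degree at most $q$.*

**PROOF.** Put $y=u'g$ and $z=\|g-yu\|/\sqrt D$. Given $(y,z)$, we have $g=yu+z\sqrt D\,V_1$, with $V_1$ uniform on the unit sphere of $u^\perp$. Hence $E[P(g)\mid y,z]=\bar P(y,z)$, where

$$\bar P(y,z)=EP(yu+z\sqrt D\,V_1).$$

This is a polynomial of degree at most $q$, and $\bar P(\lambda,0)=P(\lambda u)$.

The variable $\xi=\sqrt D\,u'V$ has density $c_D(1-\xi^2/D)^{(D-3)/2}$, with $\inf_Dc_D>0$. The map

$$(t,\xi)\mapsto(y,z)=\big(t\xi,\ t\sqrt{1-\xi^2/D}\big)$$

is injective and has Jacobian $t(1-\xi^2/D)^{-1/2}$ in absolute value. Its image contains the triangle $|y|\le z\le1/2$, and there $|\xi|\le1$. So the density of $(y,z)$ on this triangle is at least $c_D(1-1/D)^{(D-2)/2}\ge c$.

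Consequently $(s_1,s_2)=(2z+2y,\,2z-2y)$ has a density $f\ge c$ on $[0,1]^2$. The point $(y,z)=(\lambda,0)$ corresponds to $(s_1,s_2)=(2\lambda,-2\lambda)$. Define

$$
\varphi_u=\frac{K_q(2\lambda,s_1)\,K_q(-2\lambda,s_2)}{f(s_1,s_2)}\,1_{[0,1]^2}(s_1,s_2).
$$

The reproducing property gives the identity, and (6) gives the bound. □

**LEMMA 3.** *Let $Z_1,\dots,Z_k$ be independent, each distributed as $g$ or as $\sqrt D\,V$. For $b\in(\mathbb R^D)^{\otimes k}$,*

$$\|\langle b,Z_1\otimes\dots\otimes Z_k\rangle\|_{L^q}\le q^{k/2}\|b\|.$$

**PROOF.** A standard normal vector $Z$ in $\mathbb R^D$ has $E\|Z\|^q\ge D^{q/2}$, and its direction is uniform and independent of its length. Hence

$$\|v'Z_i\|_{L^q}\le\|v'Z\|_{L^q}\le\sqrt q\,\|v\|.$$

For a matrix $M$ with rows $v_l'$, Minkowski's inequality in $L^{q/2}$ then gives

$$\big\|\,\|MZ_i\|\,\big\|_{L^q}^2\le q\sum_l\|v_l\|^2.$$

Apply this conditionally to each of the $k$ factors in turn. □

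**PROOF OF THEOREM 1.** The neighborhoods of two models whose centers are $2d_1(\varepsilon)$ apart intersect. So $B(T,\varepsilon)\ge d_1(\varepsilon)\ge\varepsilon$ for every $T$, which settles the case $p^{1/r}<2$.

Assume now that $D=\lfloor p^{1/r}\rfloor\ge2$, so that $r\le N$. Regard $(\mathbb R^D)^{\otimes r}$ as a subspace of $\mathbb R^p$. Let $q$ be the least even integer exceeding $C_0\log N$, where $C_0$ is a large absolute constant.

*Step 1: the contaminating laws.* Put

$$
\ell_j=\frac{\sqrt D}{e\,q^{r/2}}\,\lambda^{j-1},\qquad \varepsilon_j=\frac\varepsilon2\,\theta^{j-1}\qquad(1\le j\le r).
$$

Let $s$ be uniform on $[0,1]$ and let $g_2,\dots,g_r$ be copies of $g$, all independent. Given unit vectors $u_1,\dots,u_j\in\mathbb R^D$, let $\Gamma_j$ be the law of

$$
Y_j=\ell_j\,s\;u_1\otimes\dots\otimes u_j\otimes g_{j+1}\otimes\dots\otimes g_r .
$$

Then $\|Y_j\|\le\sqrt p$. Call $u_j$ *admissible* for $\mathcal A$ if $E(a'Y_j)^q\le1$ for all $a\in\mathcal A$.

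If $|\mathcal A|\le N$, an admissible $u_j$ exists whatever $u_1,\dots,u_{j-1}$ are. Indeed, take $u_j$ uniform on the sphere. By Lemma 3, the average of $\sum_{a\in\mathcal A}E(a'Y_j)^q$ is at most

$$N(\ell_jq^{r/2}D^{-1/2})^q\le Ne^{-q}\le1.$$

*Step 2: changes that preserve moments.* For $j<r$ and any unit vector $u_{j+1}$, define

$$
\tilde\Gamma_j(\cdot)=E\big[\varphi_{u_{j+1}}(g_{j+1})\,1\{Y_j\in\cdot\}\big],\qquad \Delta_j=\varepsilon_{j+1}(\Gamma_{j+1}-\tilde\Gamma_j).
$$

For $j=r$, put $u=u_1\otimes\dots\otimes u_r$ and $b=\ell_r\varepsilon_r/(q+1)^4$, and define

$$
\tilde\Gamma_r(\cdot)=E\big[\big(K_q(b/\ell_r,s)-K_q(0,s)\big)1\{Y_r\in\cdot\}\big],\qquad \Delta_r=(1-\varepsilon)(\delta_{bu}-\delta_0-\tilde\Gamma_r).
$$

Every $\Delta_j$ is supported in the ball of radius $\sqrt p$ and annihilates the polynomials of degree at most $q$. For $j<r$ this follows from Lemma 2, applied conditionally on $s,g_{j+2},\dots,g_r$. For $j=r$ it is the reproducing property.

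By Lemma 2, $\varepsilon_{j+1}|\tilde\Gamma_j|\le\varepsilon_j\Gamma_j$ for $j<r$. By (6), $|\tilde\Gamma_r|\le\varepsilon_r\Gamma_r$. Thus

$$
\Delta_j\ge\varepsilon_{j+1}\Gamma_{j+1}-\varepsilon_j\Gamma_j\quad(j<r),\qquad \Delta_r\ge(1-\varepsilon)(\delta_{bu}-\delta_0)-\varepsilon_r\Gamma_r. \tag{7}
$$

We also have, for all $\xi\in\mathbb C^p$ and $j\le r$,

$$
\int|\xi'x|^q\,d|\Delta_j|\le2\varepsilon_jE|\xi'Y_j|^q. \tag{8}
$$

For $j<r$, note that $|\xi'x|^q$ is a nonnegative polynomial in $x$ of degree at most $q$. Its integral under $\varepsilon_{j+1}\Gamma_{j+1}$ therefore equals its integral under $\varepsilon_{j+1}\tilde\Gamma_j$, which is at most $\varepsilon_jE|\xi'Y_j|^q$. For $j=r$, use $b^q\le\varepsilon_r\ell_r^q/(q+1)$ and $Es^q=1/(q+1)$.

*Step 3: exact correction.* Suppose that $|\mathcal A|\le N$ and $u_j$ is admissible for $\mathcal A$. Let $\xi=\omega a+\zeta$ be as in (4). On the ball of radius $\sqrt p$ we have $|\zeta'x|\le1$. Hence $|\operatorname{Im}\xi'x|\le1$ there, and $\|\xi'Y_j\|_{L^q}\le1+|\omega|$. Taylor's formula for $e^{i\xi'x}$ and (8) give

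$$|\hat\Delta_j(\xi)|\le e\,\varepsilon\,(1+|\omega|)^q/q!.$$

We also have

$$|e^{-\xi'\xi/2}|\le e^{1/2-\omega^2/4},\qquad (1+|\omega|)^qe^{-\omega^2/8}\le(4\sqrt q)^q.$$

So $\nu_j=F_0*\Delta_j$ satisfies (4) with $\delta=e^{3/2}\varepsilon(4e/\sqrt q)^q$. For large $C_0$ this is at most $\varepsilon e^{-q}\le\varepsilon N^{-C_0}$. After increasing $C_0$ if necessary, Lemma 1 provides $\nu_j^*$ with

$$
|\nu_j^*|\le\frac{\varepsilon}{2r}R,\qquad(\nu_j-\nu_j^*)^{(a)}=0\quad(a\in\mathcal A). \tag{9}
$$

For $j<r$, this holds for every choice of $u_{j+1}$.

*Step 4: induction over the stages.* Choose $u_1$ admissible for $\mathcal A_1$, and put

$$Q_1=(1-\varepsilon)F_0+\varepsilon_1F_0*\Gamma_1+\frac\varepsilon2R.$$

Suppose that the distribution $Q_j$ and the vectors $u_1,\dots,u_j$ have been defined, with $u_j$ admissible for $\mathcal A_j(Q_j)$. If $j<r$, choose $u_{j+1}$ admissible for $\mathcal A_{j+1}(Q_j)$. Apply Step 3 with $\mathcal A=\mathcal A_j(Q_j)$, and set

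$$Q_{j+1}=Q_j+\nu_j-\nu_j^*.$$

By (9), $Q_{j+1}$ has mass one, and the term $\varepsilon R/2$ absorbs all the corrections. Summing (7) gives

$$
Q_{j+1}\ge(1-\varepsilon)F_0+\varepsilon_{j+1}F_0*\Gamma_{j+1}\quad(j<r),\qquad Q_{r+1}\ge(1-\varepsilon)F_{bu}.
$$

So $Q_{j+1}$ is a distribution, and it has the same projections as $Q_j$ on $\mathcal A_j(Q_j)$. For $j<r$ this implies $\mathcal A_{j+1}(Q_{j+1})=\mathcal A_{j+1}(Q_j)$, and the induction continues. For $j=r$ it implies $T(Q_{r+1})=T(Q_r)$.

Since $Q_r\in\mathcal V_\varepsilon(F_0)$ and $Q_{r+1}\in\mathcal V_\varepsilon(F_{bu})$,

$$
B(T,\varepsilon)\ge\frac b2=\frac{\varepsilon\sqrt D\,(\lambda\theta)^{r-1}}{4e\,q^{r/2}(q+1)^4}.
$$

The theorem follows because $\lambda\theta=c/q^6$, $D\ge p^{1/r}/2$ and $q\le C\log N$. □

**PROOF OF PROPOSITION 1.** Let $0<\delta<1$, $L=2/\delta$ and $h(t)=\cos(t)\,1\{-L<t\le L\}$. The total variation of $h$ is at most $6/\delta$.

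Let $Z\sim F_0$, so that $E\cos(Z'y)=e^{-\|y\|^2/2}$. Every centered normal density is at most $1/(4L)$ at the point $L$. The second mean value theorem, applied to both tails, gives

$$|Eh(Z'y)-e^{-\|y\|^2/2}|\le1/L=\delta/2.$$

For $n$ independent observations in $\mathbb R^p$, the expected largest difference between empirical and true probabilities of halfspaces is at most $C\sqrt{p/n}$ [Vershynin (2018), Theorem 8.3.23]. Hence there are nonzero $z_1,\dots,z_n$, with $n\le Cp\delta^{-4}$, such that

$$
\sup_{y\in\mathbb R^p}\Big|e^{-\|y\|^2/2}-\frac1n\sum_{i=1}^nh(z_i'y)\Big|\le\delta. \tag{10}
$$

Consider first $\eta=0$. Let $\mathcal D$ contain the normalized vectors $A^{1/2}z_i$. Put $b=A^{-1/2}v/\|A^{-1/2}v\|$ and

$$f(t)=\int\exp\big(-\|A^{1/2}x-tb\|^2/2\big)\,d\nu,\qquad \Theta=\|\nu\|_{\rm TV}+6\delta^{-2}\|\nu\|_{\mathcal D}.$$

By (10) and the bound on the variation of $h$, we have $\|f\|_\infty\le\delta\Theta$. Also $\|f^{(10)}\|_\infty\le C\Theta$. The Landau–Kolmogorov inequality

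$$\|f^{(l)}\|_\infty\le C\|f\|_\infty^{1-l/10}\|f^{(10)}\|_\infty^{l/10}$$

therefore bounds $|f(0)|$, $|f'(0)|$ and $|f''(0)|$ by $C\delta^{4/5}\Theta$.

The integrals $\int(b'A^{1/2}x)^lw_A\,d\nu$ for $l=0,1,2$ are $f(0)$, $f'(0)$ and $f''(0)+f(0)$. Since $\|A^{-1/2}v\|\le\sqrt p$, the choice $\delta=c\beta^{5/4}$ proves (3) for $\eta=0$, with $\beta/2$ in place of $\beta$. It uses at most $Cp\beta^{-5}$ directions.

The derivative in $\eta$ of the integrand in (3) is bounded by

$$\tfrac12\|x\|^{l+2}e^{-\|x\|^2/(2p)}\le Cp^{1+l/2}.$$

It therefore suffices to repeat the construction for $A+\eta U$, with $\eta$ on a grid of mesh $c\beta/p$, and to add an eigenbasis of $U$. □

**PROOF OF THEOREM 2.** Since $r\le\lceil\log p\rceil$, the number of directions is at most $Cp^8r^7\le Cp^9$, and $\tau\ge c\varepsilon p^{-3}$. Let $\|G-F\|_{\mathbb S^{p-1}}\le\tau$ with $F\in\mathcal V_\varepsilon(F_\mu)$. The selection in (a) is always possible, because $F$ is a candidate.

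*Step 1: the trace of $A_r$.* We have

$$\frac{d}{d\eta}m_j(A_{j-1}+\eta U_j)=-\tfrac12\operatorname{tr}\big(U_jM_j(A_{j-1}+\eta U_j)\big).$$

This is below $-1$ until the condition in (c) is met. Since $0\le m_j\le1$, the number $\eta_j$ exists, and

$$
\eta_j\le m_j(A_{j-1})-m_j(A_j)\le1. \tag{11}
$$

For $j<r$ we have $\|G_{j+1}-G_j\|_{\mathcal A_j}\le2\tau$. Passing to differences of independent vectors at most doubles this distance. Hence $\|H_{j+1}-H_j\|_{\mathcal A_j}\le4\tau/\varepsilon=1/\Lambda$, and (3) yields

$$
|m_{j+1}(A_j)-m_j(A_j)|\le3\beta\le1/r,\qquad\|M_{j+1}(A_j)-M_j(A_j)\|\le3\beta p\le1/r. \tag{12}
$$

Summing (11) and using (12) gives $\sum_j\eta_j\le2$. Thus $\operatorname{tr}A_r\le3$.

*Step 2: the weighted second moments.* By (12),

$$M_{j+1}(A_{j+1})\preceq M_{j+1}(A_j)\preceq M_j(A_j)+I/r,$$

so $S_{j+1}\preceq S_j$. Let $v_i$ be orthonormal eigenvectors of $S_{j+1}$, with eigenvalues $\lambda_i$. Jensen's inequality gives

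$$v_i'S_j^{\,j}v_i\ge(v_i'S_jv_i)^j\ge\lambda_i^j.$$

By (c), $\operatorname{tr}(U_jS_j)\le4$ for every $j$. Therefore

$$
\operatorname{tr}S_1\le4p,\qquad\operatorname{tr}S_{j+1}^{\,j+1}\le\operatorname{tr}(S_{j+1}S_j^{\,j})\le4\operatorname{tr}S_j^{\,j}.
$$

It follows that $\operatorname{tr}S_r^{\,r}\le4^rp$. With $\sigma=p^{1/(2r)}$, we obtain

$$
\|M_r(A_r)\|\le4\sigma^2. \tag{13}
$$

*Step 3: the error of the center.* Translating $F$ and $G_r$ together changes neither $H_r$ nor the distances between them. So we may assume $\mu_r=0$ and $\mu\ne0$. Write $A=A_r$ and $G_r=(1-\varepsilon)F_0+\varepsilon H$.

For $a\in\mathcal A_r$, compare $F$ and $G_r$ on the halfspace $\{a'x\le a'\mu/2\}$. This gives

$$(1-\varepsilon)\big(2\Phi(|a'\mu|/2)-1\big)\le\varepsilon+2\tau\le3\varepsilon/2,$$

and hence $|a'\mu|\le6\varepsilon$. The set $\mathcal A_r$ contains an eigenbasis of each of $U_1,\dots,U_r$, and $A=U_1+\sum_j\eta_jU_j$. Consequently

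$$
\mu'A\mu\le108\,\varepsilon^2. \tag{14}
$$

Put $J=(I+2A)^{-1}$, so that $I/7\preceq J\preceq I$. Completing the square gives

$$
w_A\,dN(\mu,2I)=\kappa\chi\,dN(J\mu,2J),\qquad\kappa=(\det J)^{1/2},\quad\chi=e^{-\mu'AJ\mu/2}.
$$

Here $e^{-3}\le\kappa\le1$. By (14), $\chi\ge\max(e^{-4},1-14\varepsilon)$.

Let $v=\mu/\|\mu\|$ and $f(x)=(v'x+\sigma)^2w_A(x)$. Since $f\ge0$,

$$
\int f\,d(F*F_0)\ge(1-\varepsilon)\kappa\chi\big(\sigma^2+2v'Jv+2\sigma\|\mu\|/7\big).
$$

The measure $\varepsilon(2-\varepsilon)H_r$ dominates $\varepsilon(1-\varepsilon)$ times the sum of $H*F_0$ and its reflection. So (13) gives $\int(v'x)^2w_A\,d(H*F_0)\le16\sigma^2/3$. Therefore

$$
\int f\,d(G_r*F_0)\le(1-\varepsilon)\kappa(\sigma^2+2v'Jv)+13\,\varepsilon\sigma^2 .
$$

Put $\nu=(F-G_r)*F_0$. Since $\frac34\cdot e^{-7}\cdot\frac27>10^{-4}$, subtraction gives

$$
\int f\,d\nu\ge10^{-4}\sigma\|\mu\|-C\varepsilon\sigma^2. \tag{15}
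$$

On the other hand, $\|\nu\|_{\rm TV}\le\|\mu\|+2\varepsilon$ and $\|\nu\|_{\mathcal A_r}\le2\tau$. By (3),

$$
\int f\,d\nu\le\beta(\sqrt p+\sigma)^2(\|\mu\|+3\varepsilon)\le4\cdot10^{-5}(\|\mu\|+3\varepsilon). \tag{16}
$$

As $\sigma\ge1$, (15) and (16) imply $\|\mu\|\le C\varepsilon\sigma$. □
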